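\documentclass[DIV=10]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\addtokomafont{disposition}{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Jsd}{J^{\mathrm{sd}}}

\title{Adversarially Learned Convolutional Regularizers Converge to Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizers learned by convolutional networks often resemble total variation. We prove that they converge to it when they are trained, under a Lipschitz constraint, to separate piecewise constant $n\times n$ images from noisy ones. For the sparse architecture $\|\mathbf k*x\|_{2,1}$ with freely learned $m\times m$ kernels and $m=o(n^{1/3})$, the rescaled optimal regularizers Mosco-converge to the isotropic total variation. The images need not be isotropic. They only have to satisfy a brightness condition, which is sharp for $2\times2$ kernels: on the other side of the threshold the network learns the $L^1$ norm. For general convex, brightness invariant networks with a fixed receptive field, every limit is a possibly anisotropic total variation. Finally, we show that the scale $n^{1/3}$ is intrinsic. On random ellipses, both the optimal loss and the effective size of the learned kernels saturate there, up to logarithms, even if the kernels may cover the whole image.
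\end{abstract}

\section{Introduction}

A learned regularizer is explainable to the extent that we can say which functional it is. For quadratic functionals that are diagonal in a fixed basis, the outcome of training can often be computed. Much less is known for convolutional neural networks (CNNs). Their training problem is nonsmooth and nonconvex, and neighboring patches overlap.

Burger, Kabri, Kutyniok, Lee and Weigand \cite{BKKLW} approach this issue with two experiments, in which sparse CNNs are trained as adversarial regularizers \cite{LOS} on clean and noisy images of random ellipses. Four $2\times2$ kernels turn into three finite differences and a local mean, and large kernels use only a small part of their support. This leads them to ask whether local CNNs yield total variation \cite{ROF}, and whether nonlocal kernels offer any advantage. Related evidence is older. Derivative-like filters are learned in \cite{CRP}, and total variation is recovered numerically for one-dimensional signals in \cite{BGGS,GSKV}. The conclusion is not automatic, since the two-dimensional experiments in \cite{BGGS} produce quite different filters from piecewise constant data.

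The closest theoretical results do not take the convolutional structure into account. Lunz, \"Oktem and Sch\"onlieb \cite{LOS} show that the distance to the data manifold is one optimal regularizer, provided that projection maps the noisy distribution to the clean one. Prost et al.\ \cite{PHAP} apply this idea to single patches. Leong, O'Reilly and Soh \cite{LORS} identify optimal gauges of star bodies for distributions with densities. On the other hand, many \emph{prescribed} oscillation functionals are known to converge to total variation (cf.\ \cite{ABD,PS}). To our knowledge, total variation has not previously been derived as the limit of trained CNN regularizers.

We give such a derivation in Theorem \ref{thm:main}. The mechanism is that a local network cannot distinguish, in expectation, white noise from a single noise patch repeated periodically. This identifies the local standard deviation as an almost optimal regularizer, even among deep nonconvex networks. The main work is a rigidity theorem for sparse networks that come close to its loss. It has to be strong enough to determine the regularizer on smooth images, which do not occur in training, and it has to hold for growing kernels. We then treat general convex architectures in Theorem \ref{thm:convex} and kernels of unrestricted size in Theorem \ref{thm:size}.

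Several tools are borrowed. Periodization and the extremality of the Fej\'er kernel are familiar from Tur\'an's problem for positive definite functions (cf.\ \cite{KR}). The splitting of a Gaussian sign into a linear part and a positive definite remainder is used in proofs of Grothendieck's inequality \cite{Rietz}. Our mollification argument is standard for convex nonlocal functionals (cf.\ \cite{PS}), and the counting estimate in Appendix D is a periodic form of the $L^4$ restriction estimate for the cone (cf.\ \cite{Barcelo}).

All results concern global optimizers under the hard Lipschitz constraint, with stride one and periodic boundary conditions. We do not analyze gradient penalties or training dynamics. The next section makes the setting precise.

\section{Adversarial learning of local regularizers}

\subsection{Architectures and training data}

An image is a function $x:\Z_n^2\to\R$. We identify it with the function on $\T^2=\R^2/\Z^2$ that equals $x(p)$ on the pixel $p/n+[0,1/n)^2$. Throughout, $m\geq2$ is a divisor of $n$ and $\Omega=\{0,\dots,m-1\}^2$. The patch of $x$ at $p$ is $x_p=(x(p+q))_{q\in\Omega}$. For images and patches, $\|\cdot\|$ is the root mean square and $\langle\cdot,\cdot\rangle$ the corresponding inner product. The unnormalized Euclidean norm and product are written $|a|$ and $a\cdot b$. A patch $z$ has mean $\bar z$, and $Pz=z-\bar z\one$.

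A CNN with receptive field $\Omega$ and a final average pooling has the form
\[
J_\phi(x)=\frac1{n^2}\sum_{p\in\Z_n^2}\phi(x_p),
\]
with a Lipschitz continuous potential $\phi:\R^\Omega\to\R$.

\begin{definition}[Admissibility]
We call $\phi$ and $J_\phi$ \emph{admissible} if $|J_\phi(x)-J_\phi(x')|\leq\|x-x'\|$ for all images $x,x'$. We call them \emph{brightness invariant} if $\phi\circ P=\phi$.
\end{definition}

The constraint is imposed on the whole functional, as in \cite{LOS,BKKLW}. It is weaker than requiring $\phi$ to be $1$-Lipschitz.

The sparse architecture $\|\mathbf k*x\|_{2,1}$ of \cite{BKKLW} corresponds to $\phi(z)=|Kz|$, where the rows of $K$ are the reflected kernels. We denote it by $J_K$. It depends only on $K^\top K$, so more than $m^2$ kernels are never needed, and we take $K$ to be square. Its power spectrum is
\[
s_K(\omega)=|\hat k(\omega)|^2,\qquad \hat k(\omega)=K(e^{i\omega\cdot q})_{q\in\Omega},\qquad\omega\in\R^2.
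\]
The choice $K=P/m$ gives the \emph{local standard deviation} $\Jsd(x)=n^{-2}\sum_p\|Px_p\|$. Its power spectrum is $1-F_m$, where
\[
F_m(\omega)=\Bigl|m^{-2}\sum_{q\in\Omega}e^{i\omega\cdot q}\Bigr|^2 .
\]

The clean image $x$ consists of the pixel averages of a random function $u$ on $\T^2$.

\begin{assumption}\label{ass:data}
There is a constant $C_0$ such that $|u|\leq C_0$ and such that, for all integers $m\leq n$, the expected fraction $\rho$ of $m\times m$ pixel blocks on which $u$ is not a.e.\ constant is at most $C_0m/n$.
\end{assumption}

This covers bounded piecewise constant images whose edges are a bounded number of curves of bounded length. Fix a noise level $\delta>0$. Let $\xi$ be an image and $\zeta$ a patch with independent standard normal entries, both independent of $u$. Minimizing the adversarial loss means maximizing the gain
\begin{equation}\label{eq:gain}
G(J)=\E J(x+\delta\xi)-\E J(x)
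\end{equation}
over the admissible members of an architecture. We call a maximizer \emph{optimal} and also write $G(\phi)$ or $G(K)$. Admissible matrices satisfy $\E|K\zeta|=\E J_K(\xi)\leq1$, so they form a compact set and optimal ones exist. With $p$ a uniformly random pixel,
\begin{equation}\label{eq:patchgain}
G(\phi)=\E g_\phi(x_p),\qquad g_\phi(z)=\E\phi(z+\delta\zeta)-\phi(z).
\end{equation}
Constants in $\lesssim$ and $O(\cdot)$ may depend on $\delta$ and on the law of $u$.

\subsection{The optimal value}

Let $\phi^\circ(z)=m^{-2}\sum_\tau\phi(\tau z)$, where $\tau$ runs through the cyclic shifts of $\Omega\simeq\Z_m^2$. Set $\gamma_m=\E\|P\zeta\|$. The Gaussian Poincar\'e inequality gives $1-2m^{-2}\leq\gamma_m^2\leq1-m^{-2}$.

\begin{lemma}\label{lem:per}
Let $\phi$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item The function $\phi^\circ$ is $1$-Lipschitz with respect to $\|\cdot\|$.
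\item We have $G(\phi)\leq\delta\,\E\|\zeta\|$. If $\phi$ is brightness invariant, then $G(\phi)\leq\delta\gamma_m$.
\end{enumerate}
Moreover, $\Jsd$ is admissible and $G(\Jsd)\geq(1-\rho)\delta\gamma_m$. This last statement does not require $m$ to divide $n$.
\end{lemma}

\begin{proof}
Let $z^{\rm per}$ be the $m$-periodic image generated by a patch $z$. Then $J_\phi(z^{\rm per})=\phi^\circ(z)$ and $\|z^{\rm per}\|=\|z\|$, which gives (i). Each patch of $\zeta^{\rm per}$ is standard Gaussian. Hence, for every $x$,
\[
\E J_\phi(x+\delta\xi)=\E J_\phi(x+\delta\zeta^{\rm per})\leq J_\phi(x)+\delta\,\E\|\zeta\|.
\]
In the brightness invariant case we may replace $\zeta$ by $P\zeta$. This proves (ii).

The seminorm $\Jsd$ is bounded by $\|x\|$ and thus admissible. Its patch gain in \eqref{eq:patchgain} equals $\delta\gamma_m$ on constant patches and is nonnegative by Jensen's inequality.
\end{proof}

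Thus no brightness invariant CNN, whatever its depth, improves on the local standard deviation by more than $O(m/n)$.

\section{Convergence of sparse CNN regularizers}

We extend functionals on images by $+\infty$ to the rest of $L^2(\T^2)$. The isotropic total variation is $\TV(v)=|Dv|(\T^2)$.

\begin{definition}[Mosco convergence]
Functionals $\mathcal J_n$ \emph{Mosco-converge} to $\mathcal J$ if $\liminf\mathcal J_n(v_n)\geq\mathcal J(v)$ whenever $v_n\rightharpoonup v$ in $L^2$, and if every $v$ is the strong limit of a sequence with $\mathcal J_n(v_n)\to\mathcal J(v)$.
\end{definition}

\subsection{The total variation limit}

We do not prescribe that the kernels have mean zero. Whether they acquire this property depends on the gray value $c=u(t)$ at a uniformly random point $t\in\T^2$. With an independent standard normal variable $\eta_0$, let
\[
Y=c+\delta\bar\zeta,\qquad W_2=\|P\zeta\|,\qquad W_m=\sqrt{\pi/2}\,\gamma_m|\eta_0|\quad(m\geq3),
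\]
and define
\begin{equation}\label{eq:kappa}
\kappa_m=\delta\gamma_m+\E|c|-\E\sqrt{Y^2+\delta^2W_m^2}.
\end{equation}
The condition $\kappa_m>0$ says that the images are not too dark, and it is mild. Unless $c=0$ almost surely, in which case every $\kappa_m$ is negative, we have
\begin{equation}\label{eq:kappalim}
\lim_{m\to\infty}\kappa_m=\E\Bigl[|c|+\delta W-\sqrt{c^2+\delta^2W^2}\Bigr]>0,\qquad W=\sqrt{\pi/2}\,|\eta_0|.
\end{equation}
For fixed $m$, dominated convergence gives
\begin{equation}\label{eq:kappasmall}
\lim_{\delta\to0}\kappa_m/\delta=\gamma_m-\mathbb P(c=0)\,\E\sqrt{\bar\zeta^2+W_m^2},
\end{equation}
which is positive whenever $\mathbb P(c=0)\leq3/4$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:data} hold. Let $n\to\infty$ and $m=m_n=o(n^{1/3})$, with $\kappa_{m_n}>0$ for all $n$. Then every sequence of optimal matrices $K_n$ has the following properties.
\begin{enumerate}[label=(\roman*)]
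\item For large $n$, all kernels have mean exactly zero: $K_n\one=0$.
\item We have $\sup_\omega|s_{K_n}(\omega)-1+F_m(\omega)|\to0$. If $m$ is fixed, then $K_n^\top K_n\to P/m^2$.
\item With $\lambda_n=n\sqrt{12/(m^2-1)}$, the functionals $\lambda_nJ_{K_n}$ Mosco-converge to $\TV$.
\end{enumerate}
\end{theorem}

The core of this result is a statement that involves only the noise.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $m=m_n=o(n)$, and let $K_n$ be admissible with
\[
K_n\one=0,\qquad \E|K_n\zeta|\geq\gamma_m-o(m^{-2}).
\]
Then conclusions (ii) and (iii) of Theorem \ref{thm:main} hold.
\end{theorem}

We prove Theorem \ref{thm:rigid} in Appendix A and deduce Theorem \ref{thm:main} in Appendix B. The convergence carries over to reconstructions for any forward operator.

\begin{cor}
In the setting of Theorem \ref{thm:main}, let $A$ be a bounded linear operator from $L^2(\T^2)$ to a Hilbert space, let $y$ be given data, and let $\alpha>0$. Let $x_n$ minimize
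\[
\tfrac12\|Ax-y\|^2+\alpha\lambda_nJ_{K_n}(x)\quad\text{subject to }0\leq x\leq1.
\]
Then every weak accumulation point of $(x_n)$ minimizes $\frac12\|Av-y\|^2+\alpha\TV(v)$ subject to $0\leq v\leq1$. If $A=\mathrm{Id}$, the whole sequence converges strongly, with or without the pointwise bounds.
\end{cor}

\begin{proof}
The data term is continuous and weakly lower semicontinuous, and the recovery sequences of Lemma \ref{lem:mosco} respect the bounds. This gives the first claim and the convergence of the minimal values. For $A=\mathrm{Id}$, comparison with $x=0$ bounds $x_n$, and the limit problem has a unique minimizer $v$. Both terms of the objective satisfy the liminf inequality and their sum converges. Hence $\|x_n-y\|\to\|v-y\|$, which makes the convergence strong.
\end{proof}

For kernels of mean zero, a single pair of arbitrary images is enough. In this sense total variation is selected by the noise and the receptive field, and not by the edges in the data.

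\begin{cor}
Fix $m$, and let $x,x'$ be the pixel averages of any $u,u'\in L^1(\T^2)$. Let $K_n$ maximize $J_K(x'+\delta\xi)-J_K(x)$ among admissible $K$ with $K\one=0$. Then, almost surely, $\lambda_nJ_{K_n}$ Mosco-converges to $\TV$.
\end{cor}

\begin{proof}
Lemma \ref{lem:per}(i) gives $J_K\leq m^2\Jsd$. By continuity of translations in $L^1$, both $\Jsd(x)$ and $\Jsd(x')$ tend to zero. The objective is therefore $\delta J_K(\xi)+o(1)$, uniformly in $K$. For fixed $K$, the variance of $J_K(\xi)$ is $O(n^{-2})$, so $J_K(\xi)\to\E|K\zeta|$ almost surely. Since $\|\xi\|\to1$ almost surely, these functions of $K$ are equicontinuous, and the convergence is uniform on bounded sets. Comparison with $P/m$ gives $\E|K_n\zeta|\geq\gamma_m-o(1)$, and Theorem \ref{thm:rigid} applies.
\end{proof}

\subsection{A dichotomy for the smallest kernels}

For the four $2\times2$ kernels used in \cite{BKKLW}, the brightness condition is sharp.

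\begin{theorem}\label{thm:two}
Let Assumption \ref{ass:data} hold, let $m=2$, and let $K_n$ be optimal.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa_2>0$, then $K_n^\top K_n\to P/4$ and $2nJ_{K_n}$ Mosco-converges to $\TV$.
\item If $\kappa_2<0$, then $K_n^\top K_n\to\mathrm{Id}/4$ and $J_{K_n}$ Mosco-converges to the $L^1$ norm.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
By \eqref{eq:kappasmall}, the transition for small noise occurs when the black background covers a fraction $8/(3\pi)\approx0.85$ of the image. Up to an orthogonal mixing of channels, both limits consist of the two first differences and the mixed difference, with equal weights. In case (ii) a constant kernel of the same size joins them. This is the pattern reported in \cite{BKKLW}, although we do not claim to reproduce the parameters of that experiment. When this constant kernel persists, the continuum limit is $L^1$ despite the presence of the differences.
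\end{remark}

\section{General convex architectures}

We now drop the Euclidean structure. Fix $m$, and let $\mathcal A$ be a set of convex, brightness invariant potentials with $\phi\geq\phi(0)=0$. This normalization is harmless, since subtracting a supporting affine function at $0$ changes $J_\phi$ only by a constant.

\begin{assumption}\label{ass:class}
The set $\mathcal A$ is closed under locally uniform convergence and contains $z\mapsto\|Pz\|$.
\end{assumption}

One example is the set of all such potentials, which models local input-convex networks of unlimited capacity (cf.\ \cite{ACR}). Since $\|Pz\|$ is a multiple of $\E|P\zeta\cdot z|$, other examples are the closures of the convex ridge potentials \cite{CRR} and of the potentials $\sum_i|k^i\cdot z|$, with arbitrarily many kernels of mean zero.

\begin{theorem}\label{thm:convex}
Let Assumptions \ref{ass:data} and \ref{ass:class} hold. Then optimal potentials $\phi_n\in\mathcal A$ exist. Every subsequence of $nJ_{\phi_n}$ has a further subsequence that Mosco-converges to
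\[
\TV_\Psi(v)=\int_{\T^2}\Psi(Dv)
\]
for a convex, positively one-homogeneous $\Psi:\R^2\to[0,\infty)$. Moreover, $C^{-1}\TV\leq\TV_\Psi\leq C\TV$ for some $C>0$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Homogeneity is not built into these architectures, and neither is the order of differentiation. Both are learned. In particular, no Huber-type or second-order functional can appear in the limit.

\section{Do large kernels help?}

We finally allow any kernel size up to $m=n$, for the following model of random ellipses. It satisfies Assumption \ref{ass:data}.

\begin{assumption}\label{ass:ell}
The function $u$ is the periodization of $\sum_{i=1}^Ic_i1_{t_i+r_iB_i\mathbb D}$, where $\mathbb D$ is the unit disc. The centers $t_i$ are uniform on $\T^2$ and the dilations $r_i$ are uniform on $[1,2]$. They are independent of each other and of the intensities $c_i$ and the matrices $B_i$. The variables $c_i$, $B_i$ and $B_i^{-1}$ are bounded, and $\E c_1^2>0$.
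\end{assumption}

No $1$-Lipschitz functional has gain above $\delta$, so we measure performance by the deficit $\Delta(K)=1-G(K)/\delta$. The size of the support is a poor measure of scale, since arbitrarily small entries change it. We use the width of the stop band instead. With $\Gamma_n=\frac{2\pi}n\Z_n^2$, define
\[
\mathcal B(K)=\{\omega\in\Gamma_n:s_K(\omega)<1/4\},\qquad m_{\rm eff}(K)=\frac n{\sqrt{\#\mathcal B(K)}}.
\]
The local standard deviation has $m_{\rm eff}$ of order $m$.

\begin{theorem}\label{thm:size}
Let Assumption \ref{ass:ell} hold and let $K$ be optimal. Uniformly in $m$ and $n$,
\[
m^{-2}+(n\log n)^{-2/3}\ \lesssim\ \Delta(K)\ \lesssim\ m^{-2}+n^{-2/3}.
\]
If $n$ is large and $m\geq n^{1/3}$, then
\[
n^{1/3}\ \lesssim\ m_{\rm eff}(K)\ \lesssim\ n^{1/3}\log n .
\]
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Kernels covering the whole image improve on kernels of size $n^{1/3}$ by at most a factor $O((\log n)^{2/3})$ in the deficit. This agrees qualitatively with the locality observed in \cite{BKKLW} for a different, strided architecture. The theorem also shows that the spectral conclusion of Theorem \ref{thm:main} fails if $m/(n^{1/3}\log n)\to\infty$, so its range is optimal up to a logarithm. We leave open whether the logarithms are needed, and whether some rescaling of the optimal regularizers converges to a total variation for $m\gtrsim n^{1/3}$.
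\end{remark}

\begin{thebibliography}{99}
\bibitem{BKKLW} M.~Burger, S.~Kabri, G.~Kutyniok, Y.~Lee, L.~Weigand. Explainable learning based regularization of inverse problems. arXiv:2512.08758, 2025.
\bibitem{LOS} S.~Lunz, O.~\"Oktem, C.-B.~Sch\"onlieb. Adversarial regularizers in inverse problems. \emph{NeurIPS} 31, 2018.
\bibitem{ROF} L.~Rudin, S.~Osher, E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60, 1992.
\bibitem{CRP} Y.~Chen, R.~Ranftl, T.~Pock. Insights into analysis operator learning: from patch-based sparse models to higher-order MRFs. arXiv:1401.2804, 2014.
\bibitem{BGGS} M.~Benning, G.~Gilboa, J.~S.~Grah, C.-B.~Sch\"onlieb. Learning filter functions in regularisers by minimising quotients. arXiv:1704.00989, 2017.
\bibitem{GSKV} H.~Ghanem, J.~Salmon, N.~Keriven, S.~Vaiter. Supervised learning of analysis-sparsity priors with automatic differentiation. arXiv:2112.07990, 2021.
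\bibitem{PHAP} J.~Prost, A.~Houdard, A.~Almansa, N.~Papadakis. Learning local regularization for variational image restoration. arXiv:2102.06155, 2021.
\bibitem{LORS} O.~Leong, E.~O'Reilly, Y.~S.~Soh. The star geometry of critic-based regularizer learning. arXiv:2408.16852, 2024.
\bibitem{ABD} A.~Arroyo-Rabasa, P.~Bonicatto, G.~Del Nin. Representation of the total variation as a $\Gamma$-limit of BMO-type seminorms. arXiv:2112.03832, 2021.
\bibitem{PS} A.~C.~Ponce, D.~Spector. On formulae decoupling the total variation of BV functions. arXiv:1603.08663, 2016.
\bibitem{KR} M.~N.~Kolountzakis, Sz.~Gy.~R\'ev\'esz. On a problem of Tur\'an about positive definite functions. \emph{Proc. Amer. Math. Soc.} 131, 2003.
\bibitem{Rietz} R.~E.~Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.} 19, 1974.
\bibitem{Barcelo} B.~Barcel\'o. On the restriction of the Fourier transform to a conical surface. \emph{Trans. Amer. Math. Soc.} 292, 1985.
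\bibitem{ACR} S.~Mukherjee, S.~Dittmer, Z.~Shumaylov, S.~Lunz, O.~\"Oktem, C.-B.~Sch\"onlieb. Learned convex regularizers for inverse problems. arXiv:2008.02839, 2020.
\bibitem{CRR} A.~Goujon, S.~Neumayer, P.~Bohra, S.~Ducotterd, M.~Unser. A neural-network-based convex regularizer for inverse problems. arXiv:2211.12461, 2022.
\bibitem{Vaaler} J.~D.~Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 1985.
\end{thebibliography}

\section*{Appendix A}

This appendix proves Theorem \ref{thm:rigid}. For an admissible $K\neq0$, write $s=s_K$ and $\mu=\E|K\zeta|\leq1$, and let $\sigma_1\geq\sigma_2\geq\dots$ be its singular values. Let $a=K^\top\eta$ with $\eta$ standard Gaussian, let $a'$ be an independent copy, and put $\hat a(\omega)=\sum_qa_qe^{i\omega\cdot q}$. Then $|a|$ has the law of $|K\zeta|$, and
\begin{equation}\label{eq:mix}
|Kz|=\sqrt{\pi/2}\;\E|a\cdot z|,\qquad s(\omega)=\E|\hat a(\omega)|^2 .
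\end{equation}
We also need the modified spectrum
\[
\tilde s(\omega)=\E\bigl[|\hat a(\omega)|^2/|a|\bigr].
\]
Both $s$ and $\tilde s$ are trigonometric polynomials of degree at most $m-1$ in each variable.

\begin{lemma}\label{lem:chaos}
We have
\begin{equation}\label{eq:white}
\frac1{n^2}\sum_{\omega\in\Gamma_n}(1-\tilde s(\omega))^2+\frac16\,\E\frac{(a\cdot a')^4}{|a|^3|a'|^3}\leq2(1-\mu).
\end{equation}
If $K\one=0$ and $\beta_m=\gamma_m/(1-m^{-2})$, then also
\begin{equation}\label{eq:lattice}
\frac1{m^2}\sum_{\omega\in\Gamma_m\setminus\{0\}}(\beta_m-\tilde s(\omega))^2\leq2(1-\mu/\gamma_m).
\end{equation}
\end{lemma}

\begin{proof}
Let $N\in\{n,m\}$. The functional $J_K$ is $1$-Lipschitz on images over $\Z_N^2$, where for $N=m$ we use Lemma \ref{lem:per}(i). Let $\xi$ be white noise on $\Z_N^2$, and let $a^p$ be the translate of $a$ to $p+\Omega$, extended by zero. Define the image
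\[
w=\sqrt{\pi/2}\sum_p\E_a\bigl[\sign(a^p\cdot\xi)\,a^p\bigr].
\]
By \eqref{eq:mix}, $\langle w,x\rangle\leq J_K(x)$ for all $x$, with equality for $x=\xi$. In particular $\|w\|\leq1$.

Write $\sqrt{\pi/2}\sign t=t+r(t)$. For standard normal $X,X'$ that are jointly Gaussian with correlation $\varrho$, we have $\E r(X)X'=0$ and, by the arcsine formula, $\E r(X)r(X')=\arcsin\varrho-\varrho$. Inserting $t=a^p\cdot\xi/|a|$ gives $w=\tilde S\xi+w'$. Here $\tilde S$ is the Fourier multiplier with symbol $\tilde s$, and the entries of $w'$ are orthogonal to all linear functions of $\xi$. With $\varrho_p=a^0\cdot a'^{\,p}/(|a||a'|)$,
\[
\E\|w'\|^2=\sum_p\E\bigl[|a||a'|\varrho_p(\arcsin\varrho_p-\varrho_p)\bigr]\geq\tfrac16\E\bigl[|a||a'|\varrho_0^4\bigr],
\]
because $\varrho(\arcsin\varrho-\varrho)\geq\varrho^4/6$. For $N=n$, we obtain \eqref{eq:white} from
\[
\E\|\tilde S\xi-\xi\|^2+\E\|w'\|^2=\E\|w-\xi\|^2\leq2-2\mu .
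\]

For $N=m$, put $e=P\xi/\|P\xi\|$. Since $K\one=0$, we have $\langle w,e\rangle=J_K(e)$. Since $e$ and $\|P\xi\|$ are independent, $\E J_K(e)=\mu/\gamma_m$. Hence $\E\|w-e\|^2\leq2(1-\mu/\gamma_m)$. By rotation invariance, the orthogonal projection of $e$ onto the linear functions of $\xi$ is $\beta_mP\xi$. Projecting $w-e$ gives \eqref{eq:lattice}.
\end{proof}

\begin{lemma}\label{lem:flat}
Consider any sequence of admissible matrices, with arbitrary $m$ and $n$, such that $\mu\to1$. Then
\begin{enumerate}[label=(\alph*)]
\item $|K\zeta|\to1$ in probability;
\item $|s-\tilde s|\leq o(1)\,s$ uniformly on $\R^2$;
\item $s\leq1+o(1)$ uniformly on $\Gamma_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product $a\cdot a'$ has the law of $\sum_i\sigma_i^2\eta_i\eta_i'$. By the inequalities of Jensen and H\"older and by \eqref{eq:white},
\[
\frac2\pi\sigma_1^2\leq\E|a\cdot a'|\leq\Bigl(\E\frac{(a\cdot a')^4}{|a|^3|a'|^3}\Bigr)^{1/4}\mu^{3/2}\longrightarrow0 .
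\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}|K\zeta+b|\leq\sigma_1^2$ for every vector $b$. This proves (a).

Eventually $\sigma_1^2\leq1/12$ and $\sum_i\sigma_i^2\geq\mu^2\geq1/2$. By concavity of the logarithm,
\[
\E e^{-t|a|^2}=\prod_i(1+2t\sigma_i^2)^{-1/2}\leq(1+t/6)^{-3}\qquad(t\geq0).
\]
Thus $\E|a|^{-4}=\int_0^\infty t\,\E e^{-t|a|^2}dt$ stays bounded, and (a) implies $1/|a|\to1$ in $L^2$. As $\E|\hat a|^4\leq3s^2$, the Cauchy--Schwarz inequality gives (b).

For (c), fix $\omega\in\Gamma_n$ and let $x(p)=\sqrt2\cos(\omega\cdot p+\vartheta)$ with a uniformly random phase $\vartheta$. The law of $b=Kx_p$ does not depend on $p$, and
\[
\E\|x\|^2=1,\qquad\E|b|^2=s(\omega),\qquad|b|^2\leq2s(\omega).
\]
Admissibility gives $\sqrt{s(\omega)/2}\leq\E|b|\leq1$, so $s(\omega)\leq2$ and $\E|b|^4\leq8$. For fixed $t>0$, admissibility and the variance bound give
\begin{align*}
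1+\frac{t^2}2\geq\E J_K(\xi+tx)=\E|K\zeta+tb|
&\geq\E\sqrt{\mu^2-\sigma_1^2+t^2|b|^2}\\
&\geq1+\frac{t^2}2s(\omega)-t^4-o(1).
\end{align*}
The last step uses $\sqrt{1+y}\geq1+y/2-y^2/8$. Hence $\limsup\max_{\Gamma_n}s\leq1+2t^2$, and we let $t\to0$.
\end{proof}

The next two lemmas provide uniqueness for fixed and for growing kernels, respectively.

\begin{lemma}\label{lem:alg}
Let $H=\one^\perp$ or $H=\R^\Omega$, and let $\phi(z)=|Kz|$. If $\phi^\circ=\|\cdot\|$ on $H$, then $\phi=\|\cdot\|$ on $H$.
\end{lemma}

\begin{proof}
Choose an open ball in $H$ on which all the functions $f_\tau(z)=|K\tau z|/\|z\|$ are positive. They are real analytic there and have rational squares. They therefore generate a finite extension of the field of real rational functions on $H$. The normalized trace of this extension fixes each rational $f_\tau$. It annihilates each of the others, whose minimal polynomial is $X^2-f_\tau^2$.

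Applying the trace to $\sum_\tau f_\tau=m^2$ shows that the nonrational $f_\tau$ sum to zero. By positivity there are none. Hence the polynomial $|Kz|^2\|z\|^2$ is a square. Since $\|z\|^2$ is irreducible, it divides $|Kz|^2$. The quotient is a constant, which must be $1$.
\end{proof}

\begin{lemma}\label{lem:pw}
Let $T\in L^2(\R^2)$ be continuous and nonnegative, with spectrum in $[-1,1]^2$. If $T$ vanishes on $2\pi\Z^2\setminus\{0\}$, then $T(y)=T(0)\Lambda(y_1)\Lambda(y_2)$, where $\Lambda(t)=4\sin^2(t/2)/t^2$.
\end{lemma}

\begin{proof}
By \cite[Theorem 9]{Vaaler}, every $f\in L^2(\R)$ with spectrum in $[-1,1]$ satisfies
\[
f(t)=\sum_{j\in\Z}\bigl(f(2\pi j)+(t-2\pi j)f'(2\pi j)\bigr)\Lambda(t-2\pi j).
\]
If $f\geq0$ vanishes on $2\pi\Z\setminus\{0\}$, then so does $f'$, and $f(t)=(f(0)+tf'(0))\Lambda(t)$. Nonnegativity forces $f=f(0)\Lambda$.

Restrictions of $T$ to lines parallel to the axes lie in $L^2(\R)$ and have spectrum in $[-1,1]$. We obtain $T(0,\cdot)=T(0)\Lambda$ and $T(2\pi j,\cdot)=0$ for $j\neq0$. It remains to apply the one-dimensional statement to $T(\cdot,y_2)$.
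\end{proof}

\begin{lemma}\label{lem:mosco}
Let $\mathcal J_n$ be convex, translation invariant functionals on images. Let $\mathcal J:L^2(\T^2)\to[0,\infty]$ be convex, lower semicontinuous, translation invariant and finite on trigonometric polynomials. Suppose that $\mathcal J_n(f(\cdot/n))\to\mathcal J(f)$ uniformly on bounded sets of trigonometric polynomials $f$ of any fixed degree. Then $\mathcal J_n$ Mosco-converges to $\mathcal J$, with recovery sequences that preserve constant pointwise bounds.
\end{lemma}

\begin{proof}
Let $\chi_N\geq0$ be the Fej\'er kernel of degree $N$ on $\T^2$. Jensen's inequality and lower semicontinuity give $\mathcal J(\chi_N*v)\to\mathcal J(v)$. Sampling $\chi_{N_n}*v$, with $N_n\to\infty$ sufficiently slowly, yields a recovery sequence.

Let $x_n\rightharpoonup v$. The polynomials $f_n(t)=n^{-2}\sum_px_n(p)\chi_N(t-p/n)$ converge coefficientwise to $\chi_N*v$. For $n>N$, the image $f_n(\cdot/n)$ is a convex combination of translates of $x_n$. Therefore
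\[
\liminf\mathcal J_n(x_n)\geq\lim\mathcal J_n(f_n(\cdot/n))=\mathcal J(\chi_N*v),
\]
and we let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
For (ii) it suffices to treat subsequences on which $m$ is constant or tends to infinity.

\emph{Constant $m$.} Let $K$ be an accumulation point of $(K_n)$ and $\phi(z)=|Kz|$. Then $K\one=0$, and $\phi^\circ\leq\|P\cdot\|$ by Lemma \ref{lem:per}. Both functions have Gaussian mean $\gamma_m$, so they coincide. Lemma \ref{lem:alg} gives $K^\top K=P/m^2$, which proves (ii).

\emph{Growing $m$.} Now $1-\mu=O(m^{-2})$, so Lemma \ref{lem:flat} applies. For large $n$ we have $n\geq2m$. By \eqref{eq:white} and Parseval's identity, the coefficients of $1-\tilde s$ then have $\ell^2$ norm $O(1/m)$, and hence $\ell^1$ norm $O(1)$. The same bounds hold for $F_m$.

Let $\omega_n$ maximize $|1-\tilde s-F_m|$, and let $\omega_n^0$ be a nearest point of $\frac{2\pi}m\Z^2$. Define
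\[
T_n(y)=1-\tilde s(\omega_n^0+y/m),\qquad U_n(y)=F_m(\omega_n^0+y/m).
\]
These entire functions are bounded by $Ce^{|\operatorname{Im}y_1|+|\operatorname{Im}y_2|}$ and have bounded norms in $L^2([-\pi m,\pi m]^2)$. Along a subsequence they converge locally uniformly to functions $T,U\in L^2(\R^2)$. By the Paley--Wiener theorem, both have spectrum in $[-1,1]^2$.

Clearly $U\geq0$. By Lemma \ref{lem:flat}(b) and (c), $T_n\geq-o(1)$ on a grid of mesh $2\pi m/n\to0$, so $T\geq0$ as well. The right-hand side of \eqref{eq:lattice} is $o(m^{-2})$, and $\beta_m\to1$. Thus $\tilde s\to1$ uniformly on $\Gamma_m\setminus\{0\}$, where $F_m$ vanishes. Also $1-\tilde s(0)=1=F_m(0)$. Consequently $T=U$ on $2\pi\Z^2$, and both vanish there except at one point at most.

After a translation, Lemma \ref{lem:pw} gives $T=U$. Since $m(\omega_n-\omega_n^0)$ is bounded, we conclude that $\sup|1-\tilde s-F_m|\to0$. Lemma \ref{lem:flat}(b) then yields (ii).

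\emph{Mosco convergence.} By (ii), $|\hat k|\leq2$ for large $n$, and $\hat k(0)=0$. Bernstein's inequality gives
\[
\hat k(\omega)=iV\omega+O(m^2|\omega|^2),\qquad V\omega:=K_n(\omega\cdot q)_{q\in\Omega}.
\]
The Hessians of $s$ and $1-F_m$ at zero are $2V^\top V$ and $\frac{m^2-1}6\mathrm{Id}$. Bernstein's inequality, applied to the difference of these polynomials, gives $V^\top V=\frac{m^2-1}{12}\mathrm{Id}+o(m^2)$. For $x=f(\cdot/n)$, with $f$ in a bounded set of trigonometric polynomials of fixed degree, we obtain
\[
K_nx_p=\frac1nV\nabla f(p/n)+O(m^2/n^2),\qquad\lambda_n|K_nx_p|=|\nabla f(p/n)|+o(1),
\]
uniformly in $p$ and $f$. Lemma \ref{lem:mosco} proves (iii).
\end{proof}

\section*{Appendix B}

Here we control the means of the kernels and prove Theorems \ref{thm:main} and \ref{thm:two}. For admissible $K$, put
\[
\theta=|K\one|\leq1,\qquad K'=KP,\qquad G_\infty(K)=\E g_K(c\one),
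\]
where $g_K$ is the patch gain \eqref{eq:patchgain} of $\phi(z)=|Kz|$. Note that $Kz=\bar zK\one+K'z$ and $0\leq g_K\leq\delta$. If $c=u(t)$ and $p$ is the pixel containing $t$, then $x_p=c\one$ with probability at least $1-\rho$. Hence
\begin{equation}\label{eq:Ginf}
|G(K)-G_\infty(K)|\leq\delta\rho .
\end{equation}

\begin{lemma}\label{lem:theta}
Every admissible $K$ satisfies $G_\infty(K)\leq\delta\gamma_m-\kappa_m\theta$.
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:W}
G_\infty(K)\leq\E\sqrt{\theta^2Y^2+\delta^2W_m^2}-\theta\,\E|c|.
\end{equation}
Indeed, the right-hand side is convex in $\theta$, with values $\delta\gamma_m$ at $0$ and $\delta\gamma_m-\kappa_m$ at $1$.

For $m=2$, the four characters $h$ of $\Z_2^2$ form an orthonormal basis of patches, and $\tau h=\pm h$. Thus $|Kh|=\phi^\circ(h)\leq1$ and
\[
\phi^\circ(z)^2\leq\frac14\sum_\tau|K\tau z|^2=\sum_h\langle z,h\rangle^2|Kh|^2\leq\theta^2\bar z^2+\|Pz\|^2 .
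\]
The law of $c\one+\delta\zeta$ is invariant under cyclic shifts, so \eqref{eq:W} follows.

For any $m$, the vector $K'\zeta$ is symmetric and independent of $Y$. The inequality $\frac12(|b+b'|+|b-b'|)\leq\sqrt{|b|^2+|b'|^2}$ gives
\begin{equation}\label{eq:sym}
G_\infty(K)\leq\E\sqrt{\theta^2Y^2+\delta^2|K'\zeta|^2}-\theta\,\E|c|.
\end{equation}
Let $m\geq3$, and assume $K'\neq0$, as otherwise we are done. We have $\mu':=\E|K'\zeta|=\E\phi^\circ(P\zeta)\leq\gamma_m$. Apply \eqref{eq:mix} to $K'$, so that $a\perp\one$. It expresses $|K'\zeta|$ as an average, with weights $|a|/\mu'$, of the variables $\sqrt{\pi/2}\,\mu'|a\cdot\zeta|/|a|$. For fixed $a$, such a variable is independent of $Y$ and has the law of $(\mu'/\gamma_m)W_m$. Since $w\mapsto\sqrt{\theta^2Y^2+\delta^2w^2}$ is convex and increasing on $[0,\infty)$, \eqref{eq:sym} implies \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
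Write $K=K_n$. By \eqref{eq:kappalim}, the numbers $\kappa_{m_n}$ are bounded away from zero, and $\E|c|>0$. Comparison with $\Jsd$ and \eqref{eq:Ginf} give $G_\infty(K)\geq\delta\gamma_m-2\delta\rho$. Lemma \ref{lem:theta} yields $\theta=O(m/n)$. Since $G_\infty(K)\leq\delta(\E|K'\zeta|+\theta)$, we also have
\[
\E|K'\zeta|\geq\gamma_m-O(m/n)=\gamma_m-o(m^{-2}).
\]
It remains to prove (i), because then $K=K'$ and Theorem \ref{thm:rigid} gives the rest. We do so by constructing a competitor with mean zero.

For an image with $\|x\|=1$, put $t^2=n^{-2}\sum_p\bar x_p^{\,2}\leq1$. Then $J_{K'}(x)\leq1+\theta t$. Hence $K'/(1+\theta)$ is admissible, and Theorem \ref{thm:rigid} applies to it. We obtain $s_{K'}\leq1-F_m+\epsilon_n^2$ with $0\le\epsilon_n\to0$. The Cauchy--Schwarz inequality and Parseval's identity now give $J_{K'}(x)^2\leq1+\epsilon_n^2-t^2$. Using the first bound if $t\leq\epsilon_n$ and the second otherwise, we see that
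\[
K''=K'/(1+\theta\epsilon_n)
\]
is admissible. As $G(K'')\leq\delta$, it satisfies $G(K'')\geq G(K')-\delta\theta\epsilon_n$.

Next, $|g_K(z)-g_{K'}(z)|\leq\theta(2|\bar z|+\delta)$ for all $z$. Set $W=|K'\zeta|$. The coupling used for \eqref{eq:Ginf}, together with \eqref{eq:sym}, gives
\begin{align*}
G(K)-G(K')&\leq\E\bigl[\sqrt{\theta^2Y^2+\delta^2W^2}-\delta W\bigr]-\theta\,\E|c|+O(\theta\rho)\\
&\leq\theta\Bigl(\E\Bigl[|Y|\min\Bigl\{1,\frac{\theta|Y|}{\delta W}\Bigr\}\Bigr]-\E|c|+O(\rho)\Bigr).
\end{align*}
The first expectation in the last line tends to zero. Indeed, $\theta\to0$, the variables $Y$ are bounded in $L^2$, and
\[
\mathbb P(W\leq r)\leq e\,\E e^{-W^2/r^2}\leq e\,(1+2\E W^2/r^2)^{-1/2}\lesssim r .
\]
Altogether, $G(K'')\geq G(K)+\theta(\E|c|-o(1))$. Optimality forces $\theta=0$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Part (i) is contained in Theorem \ref{thm:main}. Let $\kappa_2<0$. The matrix $\mathrm{Id}/2$ is admissible, has potential $\|z\|$, and satisfies $G_\infty(\mathrm{Id}/2)=\delta\gamma_2-\kappa_2$. By \eqref{eq:Ginf} and Lemma \ref{lem:theta}, an accumulation point $K$ of $(K_n)$ satisfies
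\[
\delta\gamma_2-\kappa_2\leq G_\infty(K)\leq\delta\gamma_2-\kappa_2\theta .
\]
Hence $\theta=1$ and $\E\phi^\circ(c\one+\delta\zeta)=\E\|c\one+\delta\zeta\|$. Since $\phi^\circ\leq\|\cdot\|$ and the noisy patch has full support, $\phi^\circ=\|\cdot\|$. Lemma \ref{lem:alg} gives $K^\top K=\mathrm{Id}/4$. It follows that $J_{K_n}(f(\cdot/n))\to\int|f|$, with the uniformity required in Lemma \ref{lem:mosco}.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
\emph{Compactness.} An admissible $\phi\in\mathcal A$ satisfies $0\leq\phi\leq m^2\phi^\circ\leq m^2\|P\cdot\|$. Being convex, it is $m^2$-Lipschitz. The Arzel\`a--Ascoli theorem gives the existence of optimal potentials, and a subsequence along which $\phi_n\to\phi\in\mathcal A$ locally uniformly.

The limit is admissible at every resolution $N$. To see this, extend two images on $\Z_N^2$ periodically to $\Z^2$ and restrict them to $\{0,\dots,n-1\}^2$. Apply the admissibility of $\phi_n$ and let $n\to\infty$. Only a fraction $O(1/n)$ of the patches is affected by the boundary.

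\emph{A second-order comparison.} Let $E$ be the event that $u$ is not constant on the block at the random pixel $p$. For $\psi\in\mathcal A$,
\[
G(\psi)=(1-\rho)\,\E\psi(\delta\zeta)+\E[1_Eg_\psi(x_p)],\qquad\mathbb P(E)=\rho=O(1/n).
\]
Comparing $\phi_n$ with $\|P\cdot\|$ gives $\E\phi(\delta\zeta)\geq\delta\gamma_m$. Since $\phi^\circ\leq\|P\cdot\|$, we conclude that $\phi^\circ=\|P\cdot\|$. Now compare $\phi_n$ with $\phi$ itself. The patches $x_p$ are bounded, and $g_{\phi_n}\to g_\phi$ locally uniformly. This gives the sharper estimate
\begin{equation}\label{eq:second}
\E\phi_n(\delta\zeta)\geq\delta\gamma_m-o(1/n).
\end{equation}

\emph{Homogeneity.} Define
\[
\phi_n^\infty(z)=\lim_{t\to\infty}\phi_n(tz)/t,\qquad d_n=\phi_n^\infty-\phi_n\geq0,\qquad\psi_n(z)=n\phi_n(z/n).
\]
We have $(\phi_n^\infty)^\circ\leq\|P\cdot\|$, so \eqref{eq:second} implies $n\,\E d_n(\delta\zeta)\to0$. Along each ray, $d_n$ is concave and nonnegative, and thus nondecreasing. Therefore
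\[
\psi_n\leq\phi_n\leq\phi_n^\infty,\qquad\phi_n^\infty(z)-\psi_n(z)=nd_n(z/n)\leq nd_n(z).
\]
The functions $\psi_n$ and $\phi_n^\infty$ are $m^2$-Lipschitz, so their difference tends to zero locally uniformly. Both converge to $\phi$, which is consequently positively one-homogeneous.

For $b\in\R^2$, let $\ell_b=(b\cdot q)_{q\in\Omega}$ and $\Psi(b)=\phi(\ell_b)$. For $x=f(\cdot/n)$ with a trigonometric polynomial $f$, brightness invariance gives
\[
n\phi_n(x_p)=\psi_n\bigl(\ell_{\nabla f(p/n)}+O(1/n)\bigr)=\Psi(\nabla f(p/n))+o(1).
\]
Lemma \ref{lem:mosco} yields Mosco convergence to
\[
\TV_\Psi(v)=\sup\Bigl\{-\int_{\T^2}v\operatorname{div}\chi:\ \chi\in C^\infty(\T^2;\partial\Psi(0))\Bigr\}.
\]

\emph{Nondegeneracy.} Suppose that $\Psi(b)=\Psi(-b)=0$ for some $b\neq0$. By sublinearity, $\phi(z+t\ell_b)=\phi(z)$ for all $z$ and $t$. The function $m^2\|P\cdot\|-\phi$ is a sum of cyclic shifts of $\phi$ and hence convex. Taking second differences at $t\ell_b$ gives
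\[
\phi(z)+\phi(-z)\leq m^2\bigl(\|P(t\ell_b+z)\|+\|P(t\ell_b-z)\|-2\|tP\ell_b\|\bigr).
\]
The right-hand side tends to zero as $t\to\infty$, because $P\ell_b\neq0$. Thus $\phi=0$, which contradicts $\phi^\circ=\|P\cdot\|$.

The compact convex set $\partial\Psi(0)$ therefore has positive width in every direction and contains a disc. Adding a constant vector to $\chi$ does not change its divergence, so $\TV_\Psi$ is comparable to $\TV$.
\end{proof}

\section*{Appendix D}

To prove Theorem \ref{thm:size}, we must rule out that a large kernel focuses the edges of the ellipses onto a much smaller set. This follows from a fourth moment bound.

\begin{lemma}\label{lem:cone}
Let $B$ be invertible, $h(j)=|B^\top j|$ and $\nu\geq1$. For complex vectors $w_j$ with $|w_j|\leq1$ and either choice of sign,
\[
\int_1^2\!\int_{\T^2}\Bigl|\sum_{j\in\Z^2,\ |j|\leq2\nu}w_je^{2\pi i(j\cdot t\pm rh(j))}\Bigr|^4dt\,dr\leq C\nu^5\log(2\nu),
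\]
where $C$ depends only on bounds for $B$ and $B^{-1}$.
\end{lemma}

\begin{proof}
Majorize $1_{[1,2]}$ by a multiple of $\Lambda(2\pi r-3\pi)$ and expand the fourth power. Up to a constant, the integral is bounded by the number of quadruples with
\[
j_1+j_2=j_3+j_4,\qquad|h(j_1)+h(j_2)-h(j_3)-h(j_4)|\leq1 .
\]
Fix the common sum $k$, for which there are $O(\nu^2)$ choices. Put $e(j)=h(j)+h(k-j)-h(k)\geq0$. Let $N_l$ be the number of lattice points with $e(j)\in[l,l+1)$. The number of quadruples with sum $k$ is at most $3\sum_{0\leq l\leq C\nu}N_l^2$.

The set $\{y\in\R^2:e(y)\leq l\}$ is an ellipse of area
\[
S(l)=\frac\pi{4|\det B|}(h(k)+l)\sqrt{l(l+2h(k))},
\]
and $S'(l)\lesssim\nu^{3/2}l^{-1/2}$ for $l\lesssim\nu$. Since $e$ is Lipschitz, placing unit squares around the lattice points gives
\[
N_l\leq S(l+C)-S((l-C)_+)\lesssim\nu^{3/2}(1+l)^{-1/2}.
\]
Summing the squares over $l$, and then over $k$, proves the claim.
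\end{proof}

\begin{lemma}\label{lem:band}
Under Assumption \ref{ass:ell}, there are $\epsilon>0$ and $n_0$ such that every admissible $K$ with $n\geq n_0$ and $\Delta(K)\leq\epsilon$ satisfies
\[
\#\mathcal B(K)\leq8n^2\Delta(K),\qquad\Delta(K)\gtrsim\frac1{(1+\sqrt{\#\mathcal B(K)})\log n}.
\]
\end{lemma}

\begin{proof}
Write $\Delta$ and $\mathcal B$ for short. Since $G(K)\leq\delta\mu$, we have $1-\mu\leq\Delta$. By Lemma \ref{lem:flat}, a sufficiently small $\epsilon$ ensures that $\tilde s\leq2s$, that $s\leq2$ on $\Gamma_n$, and that $\mathbb P(|K\zeta|\geq1/2)\geq1/2$. On $\mathcal B$ we then have $\tilde s<1/2$, so the first claim follows from \eqref{eq:white}.

\emph{The cost of responding to clean images.} For $X,X'\geq0$ we have $\sqrt{X^2+X'^2}\leq X+X'-\frac12\min\{X,X'\}$. Symmetrizing as in \eqref{eq:sym} therefore gives
\[
g_K(z)\leq\delta-\tfrac12\E\min\{|Kz|,\delta|K\zeta|\}.
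\]
Let $y(t)$ be $K$ applied to the patch of averages of $u$ over the squares $t+q/n+[0,1/n)^2$, $q\in\Omega$. This is a stationary random field with $y(p/n)=Kx_p$. Consequently
\begin{equation}\label{eq:cost}
\Delta\gtrsim\E\int_{\T^2}\min\{|y(t)|,1\}\,dt .
\end{equation}
Its Fourier coefficients are $\hat y(j)=\hat k(2\pi j/n)\,b_j\,\hat u(j)$. The factor $b_j$ comes from the pixel average. It satisfies $|b_j|\leq1$, and $|b_j|\geq4/\pi^2$ if $|j|_\infty\leq n/2$.

Let $L=L_0+\lceil\sqrt{2\#\mathcal B}\,\rceil$ with a large integer constant $L_0$. For small $\epsilon$ and large $n_0$, the first claim gives $L\leq n/4$. We estimate two moments of
\[
Z(t)=y\bigl(t+(1/(4L),0)\bigr)-y(t),\qquad\hat Z(j)=(e^{i\pi j_1/(2L)}-1)\,\hat y(j).
\]

\emph{Second moment.} By the asymptotics of the Bessel function of order one, the Fourier coefficient of $1_{t_0+rB\mathbb D}$ at $j\neq0$ is
\begin{equation}\label{eq:bessel}
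e^{-2\pi ij\cdot t_0}\,\frac{|\det B|\sqrt r}{\pi\,h(j)^{3/2}}\cos\Bigl(2\pi rh(j)-\frac{3\pi}4\Bigr)+O(|j|^{-5/2}),\qquad h(j)=|B^\top j|.
\end{equation}
The coefficients of different ellipses are uncorrelated, because the centers are independent and uniform. Averaging over $r$ gives $\E|\hat u(j)|^2\gtrsim|j|^{-3}$ for $|j|\geq L_0$. At least half of the $L^2$ lattice points in $[L,2L)^2$ satisfy $2\pi j/n\notin\mathcal B$, and at these points $|\hat Z(j)|\gtrsim|\hat u(j)|$. Hence
\[
\E\int_{\T^2}|Z|^2\gtrsim1/L .
\]

\emph{Fourth moment.} Consider the contribution to $Z$ of one ellipse and one dyadic block $\nu\leq|j|<2\nu$. The multiplier acting on this block is $O(\min\{1,\nu/L\})$. We apply Lemma \ref{lem:cone} to the two exponentials in the cosine in \eqref{eq:bessel}. For the remainder we use that there are $O(\nu^6)$ quadruples with $j_1+j_2=j_3+j_4$. The norm of this contribution in $L^4(\mathbb P\otimes dt)$ is thus at most a constant times
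\[
\min\{1,\nu/L\}\Bigl(\nu^{-3/2}\bigl(\nu^5\log(2\nu)\bigr)^{1/4}+\nu^{-5/2}\nu^{3/2}\Bigr).
\]
Summing over the blocks and the ellipses gives
\[
\E\int_{\T^2}|Z|^4\lesssim\frac{\log(2L)}L\leq\frac{\log n}L .
\]

\emph{Conclusion.} For $R\geq1$ we have $|Z|^2\leq R\min\{|Z|,1\}+|Z|^4/R$. Taking $R$ to be a large multiple of $\log n$ yields
\[
\frac1{L\log n}\lesssim\E\int_{\T^2}\min\{|Z|,1\}\leq2\,\E\int_{\T^2}\min\{|y|,1\}.
\]
Together with \eqref{eq:cost}, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
The architecture contains the local standard deviation of size $m'=\min\{m,\lceil n^{1/3}\rceil\}$. By Lemma \ref{lem:per}, its deficit is at most $2m'^{-2}+C_0m'/n$. This gives the upper bound on $\Delta=\Delta(K)$.

Lemma \ref{lem:per}(ii) gives $\Delta\geq1-\E\|\zeta\|\gtrsim m^{-2}$, since $\E\|\zeta\|<1$ and $\E\|\zeta\|=1-\frac14m^{-2}+O(m^{-4})$. This also settles the lower bound for $n<n_0$, and the case $\Delta>\epsilon$ is immediate. Otherwise, Lemma \ref{lem:band} gives $\Delta(1+n\sqrt\Delta)\gtrsim1/\log n$, and hence $\Delta\gtrsim(n\log n)^{-2/3}$.

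Finally, if $m\geq n^{1/3}$, then $\Delta\lesssim n^{-2/3}$. For large $n$, the two inequalities of Lemma \ref{lem:band} give
\[
n^{2/3}/\log n\lesssim\sqrt{\#\mathcal B(K)}\lesssim n^{2/3},
\]
which is the claim about $m_{\rm eff}(K)$.
\end{proof}

\end{document}
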